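# Three Short Reductions for the Hardness of Optimal Timelines

Claude

*Autonomous unpublished manuscript*

***Abstract*—DiTursi, Kaminski and Bogdanov showed that optimal disaggregation (OD) and optimal temporal resolution (OTR) of network events are NP-hard under short- and long-memory models of diffusion and growth. This note gives a short, self-contained proof in which all events start in one time step, so that each reduction settles both problems. It covers linear threshold diffusion with any fixed threshold of at least 3, and the independent cascade, when spontaneous activation is sufficiently unlikely. It also covers preferential attachment with any fixed rate of exponential decay, including zero. For preferential attachment, an arbitrarily small baseline degree is used to make the first step's likelihood well defined. A supplementary argument removes the baseline for OD.**

***Index Terms*—Temporal networks, Disaggregation, NP-hardness, Edge coloring**

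## I. Introduction

Network events are often recorded by a clock that is too coarse for the process behind them. A cause and its effect may then share a timestamp. DiTursi, Kaminski and Bogdanov [1] proposed choosing a new timeline of maximum likelihood. Their Theorem 1 states that this is NP-hard under linear threshold (LT), independent cascade (IC), and preferential attachment (PA) with or without decay. Its proof is deferred to a full version [2]. *How little is needed to see this hardness?*

It suffices to place all events in one step and ask what the likelihood rewards. LT rewards nodes that follow all their neighbors, and these form an independent set. IC rewards edges between consecutive steps, and these lie in a cut. PA rewards separating the edges at each node, which produces an edge coloring.

The proof has the following features:

• **Simplicity:** The constructions add leaves (LT), triangles and subdivisions (IC), or only isolated nodes (PA). The only outside results used are three classical NP-completeness theorems.

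• **Uniformity:** The same instances serve for OD and OTR, and one construction handles long- and short-memory growth.

• **Fixed parameters:** The model parameters may be any constants in the ranges of Theorem 1 below. They are not tuned to the input.

## II. Preliminaries: Network Process Models

Graphs are simple and undirected. A *timeline* assigns a positive integer step $\tau(x)$ to each event $x\in\mathbb X$ on a graph $G(V,E)$. Its likelihood $\mathcal L(\tau)$ is the product of the event likelihoods given in [1], which we now recall.

**Network Diffusion Models.** Events are node activations. Under LT, a node has likelihood $p_n$ if at least $\theta$ of its neighbors activate earlier, and $p_e$ otherwise. Under IC, let $k_v$ count the neighbors of $v$ at step $\tau(v)-1$. Then $v$ has likelihood $f(k_v)$, where
$$f(0)=p_e,\qquad f(k)=1-(1-p_n)^k\quad(k\ge1).$$

**Network Growth Models.** Events are edge creations. Under PA, an edge $uv$ created at step $t$ has likelihood
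$$p_n\left(\frac{d(u,t)\,d(v,t)}{d(V,t)^2}\right)^{\alpha},\tag{1}$$
where $d(V,t)=\sum_v d(v,t)$. The text of [1] does not specify the decay law or the treatment of zero degrees. We use
$$d(v,t)=a+\sum_{e\ni v,\ \tau(e)<t}\rho^{\,t-1-\tau(e)},\qquad \rho=\exp(-\lambda).$$
Memory is long for $\lambda=0$ and short for large $\lambda$. The baseline $a>0$ is the usual initial attractiveness [3]. Some convention is needed here, since otherwise (1) reads $0/0$ in the first step. Section IV treats OD with $a=0$.

## III. Problem Formulation and Analysis

### A. The problems and the theorem

Both problems take a graph, a model, and events on an original timeline $\Delta_0$.

**Definition 1.** *OTR* asks for a most likely timeline among those reachable from $\Delta_0$ by repeatedly merging consecutive steps and splitting steps.

**Definition 2.** *OD* asks whether a specified step of $\Delta_0$ can be split into consecutive steps so that the likelihood is at least a given $\mathcal L^\star$.

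**Theorem 1.** OD and OTR are NP-hard, even when $\Delta_0$ has one step, for each fixed choice of parameters in Table I.

| Model | Memory | Parameters | Reduction from |
|---|---|---|---|
| LT | Long | integer $\theta\ge3$, $\ 0<p_e<p_n\le1$ | Independent set |
| IC | Short | $0<p_n<1$, $\ 0<p_e\le p_n/2$ | Maximum cut |
| PA | Both | $\lambda\ge0$, $\ a,\alpha>0$, $\ 0<p_n\le1$ | 3-edge-coloring |

TABLE I. SETTINGS AND REDUCTIONS.

In particular, both problems are NP-hard for each model when its parameters are part of the input, as in [1].

We use the NP-completeness of deciding whether a graph $H$:

- has an independent set of a given size, when $H$ has maximum degree at most 3 [4];
- has a cut with at least a given number of edges [4];
- has a proper edge coloring with three colors, when $H$ is cubic [5].

Throughout, $H$ has $n$ vertices and $m$ edges, and $G(V,E)$ is the graph built from it. The events are all nodes of $G$ for diffusion and all edges of $G$ for growth.

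When $\Delta_0$ has one step, *every* ordered partition of the events is a split of that step. OD and OTR then range over the same timelines, and a solution of OTR decides OD. It therefore suffices to show that $\max_\tau\mathcal L(\tau)$ encodes the answer for $H$.

Our upper bounds allow empty steps and our witnesses use none, so it does not matter whether they are permitted. Fixed parameters are assumed computable in polynomial time. Yes- and no-instances will be separated by at least an inverse polynomial in log-likelihood, so $\mathcal L^\star$ can be rounded to a rational of polynomial length.

### B. Linear threshold

Let $H$ have maximum degree at most 3. Attach leaves until every vertex of $H$ has degree $\theta$.

A leaf always has likelihood $p_e$. A vertex of $H$ has likelihood $p_n$ exactly when it comes after all its neighbors, so these vertices form an independent set. Conversely, any independent set of $H$ is realized by putting it at step 2 and all other nodes at step 1. Hence
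$$\max_\tau\mathcal L(\tau)=p_e^{|V|}\,(p_n/p_e)^{\mathrm{ind}(H)},$$
where $\mathrm{ind}(H)$ is the independence number. ∎

### C. Independent cascade

Replace each edge $uv$ of $H$ by a path $u,x_{uv},x_{vu},v$. Add a root $r$, and for each vertex $v$ of $H$ add a node $v'$ and the triangle $rvv'$.

Put $q=1-p_n$ and $\beta=1+q$, so that $1<\beta<2$. For $k\ge1$,
$$f(k)=p_n(1+q+\dots+q^{k-1})\le p_n\beta^{k-1},$$
with equality for $k=1,2$. The bound $f(k)\le p_n\beta^{k-1}$ also holds for $k=0$, because $p_e\le p_n/2$. Any one earliest node has $k_v=0$ and likelihood $p_e$. Applying the bound to all other nodes gives
$$\mathcal L(\tau)\le p_e\,(p_n/\beta)^{|V|-1}\beta^{K},\qquad K=\sum_{v\in V}k_v.\tag{2}$$
Equality holds if all those other nodes have $k_v\in\{1,2\}$.

The number $K$ counts the edges between consecutive steps, and each such edge joins an odd step to an even one. A triangle therefore contributes at most two. A path contributes three only if the steps of its ends have opposite parity. Thus
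$$K\le 2n+2m+\mathrm{maxcut}(H).\tag{3}$$

Now take a maximum cut of $H$ and put its two sides at steps 2 and 3. Set
$$\tau(r)=1,\qquad \tau(v')=2,\qquad \tau(x_{uv})=\tau(u)+1.$$
Every $v$ and $v'$ has exactly one neighbor in the preceding step. The same holds for $x_{uv}$, except that it has two when $\tau(u)=3$ and $\tau(v)=2$. This happens once per cut edge, so (2) and (3) are both equalities. The maximum likelihood is therefore a known constant times $\beta^{\mathrm{maxcut}(H)}$. ∎

### D. Preferential attachment

Let $H$ be cubic, so that $m=3n/2\ge6$. Form $G$ by adding isolated nodes, whose number is chosen below.

*Numerators.* A vertex $v$ of $H$ contributes $P_v=\prod_{e\ni v}d(v,\tau(e))$ to the numerators of (1). Put $P^\star=a(a+1)(a+1+\rho)$. If two edges at $v$ are simultaneous, then
$$P_v\le\max\{a^2(a+2),\ a(a+1)^2\}<P^\star.$$
Otherwise its three edges are separated by gaps $g,h\ge1$, and
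$$P_v=a\,(a+\rho^{g-1})\,(a+\rho^{h-1}+\rho^{g+h-1}).$$
This equals $P^\star$ if $\rho=1$ or $g=h=1$. In all other cases it is at most $a(a+1)(a+1+\rho^2)<P^\star$.

Call $v$ *tight* if $P_v=P^\star$. There is thus a constant $\delta>0$, depending only on $a$ and $\rho$, such that $\log P_v\le\log P^\star-\delta$ whenever $v$ is not tight. Add $O(m^3)$ isolated nodes so that
$$A:=a|V|\ge\max\{2m^3,\ 2m^2/\delta\}.$$

*Denominators.* Write $d(V,\tau(e))=A+2z_e$. Then $z_e$ is nonnegative and at most the number of edges earlier than $e$, with equality if $\rho=1$. So $Z=\sum_e z_e$ is at most the number of non-simultaneous pairs of edges, again with equality if $\rho=1$. Up to a known additive constant, $\alpha^{-1}\log\mathcal L(\tau)$ equals
$$S=\sum_v\log P_v-D,\qquad D=2\sum_e\log(1+2z_e/A)\ge0.$$
Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, and $4m^3/A^2\le2/A$,
$$(4Z-2)/A\le D\le 4Z/A.\tag{4}$$

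*Suppose $H$ is 3-edge-colorable.* Use the colors as steps 1, 2, 3. Every vertex is tight. Each step has $m/3$ edges, so $Z\le m^2/3$. By (4),
$$S\ge S^\star:=n\log P^\star-\frac{4m^2}{3A}.$$

*Suppose $H$ is not 3-edge-colorable.* We show that every timeline has $S\le S^\star-2/A$. If some vertex is not tight, then
$$S\le n\log P^\star-\delta\le n\log P^\star-2m^2/A\le S^\star-2/A.$$

So assume that all vertices are tight. If $\rho<1$, the edges at each vertex occupy three consecutive steps. Then $\tau\bmod3$ is a proper 3-edge-coloring, a contradiction.

If $\rho=1$, every step is a matching and has at most $n/2=m/3$ edges. Some nonempty step has fewer, since otherwise there would be exactly three such steps. Every edge is thus non-simultaneous with at least $2m/3$ others, and some edge with more. Both $Z$ and $m^2/3$ are integers, so $Z\ge m^2/3+1$. Now (4) gives $S\le S^\star-2/A$.

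This completes the proof of Theorem 1. ∎

## IV. Other Modeling Conventions

This section is not needed for Theorem 1. It shows that hardness persists under two other readings of the likelihood.

### A. Growth without a baseline

OD makes sense with $a=0$ if every node has an edge before the target step. We condition on the earlier steps, which the split does not affect. Formula (1) then applies with unmodified degrees.

**Proposition 1.** In this setting, OD is NP-hard for all fixed $\lambda\ge0$, $\alpha>0$ and $0<p_n\le1$.

*Proof.* For $\lambda=0$, use Section III-D with baseline 1 and with $|V|\ge2n$ even. Replace the baseline by an earlier step containing a perfect matching of $V$ that pairs each vertex of $H$ with an added node.

For $\lambda>0$, let $H$ be cubic with $n$ sufficiently large. Put $\gamma=1/\rho>1$ and $y^\star=1+\gamma+\gamma^2+\gamma^3$. Since (1) depends only on ratios, an edge created at step $s$ may be given the permanent weight $\gamma^s$. Number the steps so that the target is step 1, and create:

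1. at negative steps, one edge per step, a perfect matching on a set $U$ of $n^2$ new nodes;
2. at step 0, a pendant edge at each vertex of $H$, and some disjoint edges on further new nodes;
3. at the target step, the edges of $H$;
4. at one final step, all edges between $V(H)$ and $U$.

The matching on $U$ has total weight $O(1)$. We can therefore choose the number of extra edges in item 2 so that, before the final step, the weighted degrees outside $H$ sum to $nb$ with $b=y^\star+O(1/n)$.

Just before the final step, a vertex $v$ of $H$ has weighted degree $y_v=1+\sum_{e\in E(H),\,e\ni v}\gamma^{\tau(e)}$. The likelihood of that step is proportional to
$$\left(\frac{\prod_v y_v}{\big(\sum_v(b+y_v)\big)^{2n}}\right)^{\alpha n^2}.$$
By the AM–GM inequality, this likelihood is at most
$$C\prod_v\varphi(y_v)^{\alpha n^2},\qquad \varphi(y)=\frac{4by}{(b+y)^2}=1-\Big(\frac{y-b}{y+b}\Big)^2,$$
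with equality when all $y_v$ agree. Here $C$ is computable and independent of the split.

A 3-edge-coloring gives $y_v=y^\star$ and $\varphi(y_v)=1-O(n^{-2})$ for all $v$. It also gives each edge of $H$ likelihood at least $n^{-O(1)}$. Hence $\mathcal L\ge C\exp(-O(n\log n))$.

If there is no such coloring, every split leaves some $v$ whose three edges are not at steps 1, 2, 3. Consider the latest of their steps.

- If it is at least 4, then $y_v-y^\star\ge\gamma(\gamma-1)^2(\gamma+1)$.
- If it is 3, then $y_v\ne y^\star$, since two positive integer powers of $\gamma$ sum to $\gamma+\gamma^2$ only for exponents 1 and 2.
- If it is at most 2, then $y_v\le1+3\gamma^2<y^\star$.

The last two cases involve finitely many values, so $|y_v-y^\star|=\Omega(1)$ and $\varphi(y_v)\le1-\Omega(1)$. All other values of $\varphi$, and the likelihoods of the edges of $H$, are at most 1. Hence $\mathcal L\le C\exp(-\Omega(n^2))$. The threshold $C\exp(-n^{3/2})$ separates the two cases. ∎

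### B. Diffusion with non-activation factors

The IC likelihood of [6] uses the activation probability $1-(1-p_e)(1-p_n)^k$. It also includes the complementary probability for each step at which a node remains inactive. The reduction of Section III-C still applies when the parameters are part of the input.

Take $N=|V|+|E|$, $p_n=N^{-2}$ and $p_e=N^{-4}$. Each activation factor is multiplied by a number between 1 and $1+N^{-2}$. The non-activation factors are at most 1, and on our witness their product is at least $(1-p_e)^{3|V|}(1-p_n)^{|E|}$. The optimum thus changes by a factor $1\pm O(1/N)$, while consecutive cut sizes are separated by a factor $\beta\ge3/2$.

## V. Related Work

The problems and the hardness theorem are due to [1]. I was unable to consult the proof in [2] and know of no other proof. I therefore cannot compare the arguments line by line or exclude overlap with them. No result of [1] or [2] is used here. As in the definition of OD in [1], the number of new steps is unrestricted. Our witnesses use at most two steps for LT, four for IC and three for PA, so the two-step special case 2-OD follows from this proof only for LT.

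The closest earlier work is [6], which solves aggregation under IC in polynomial time and proves a multiple-clock problem NP-hard by vertex coloring. Magner, Kaminski and Bogdanov [7] later studied statistical recovery of the clock from oversampled cascades.

Several ingredients are borrowed. The LT argument adapts the link between threshold processes and independent sets found by Dreyer and Roberts [8]. Subdividing each edge twice is a standard device for maximum cut. Reducing consecutive edge colors modulo the degree comes from the work of Asratian and Kamalian on interval colorings [9]. The invariance of the undecayed PA numerator under reordering of distinct steps is the familiar exchangeability of Pólya urns. Young et al. [10] discuss such invariance in the reconstruction of network histories.

## VI. Conclusion

A single step of simultaneous events already makes OD and OTR hard in the settings of Table I. Its best split finds a maximum independent set under LT and a maximum cut under IC. Under PA with a positive baseline, it decides 3-edge-colorability at every fixed decay rate.

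## References

[1] D. J. DiTursi, C. S. Kaminski, and P. Bogdanov, "Optimal timelines for network processes," in *IEEE ICDM*, 2019.

[2] D. J. DiTursi, C. S. Kaminski, and P. Bogdanov, "Set your clock: Optimal timescales for network processes (full version)," manuscript, reference 30 of [1].

[3] S. N. Dorogovtsev, J. F. F. Mendes, and A. N. Samukhin, "Structure of growing networks with preferential linking," *Physical Review Letters*, vol. 85, pp. 4633–4636, 2000.

[4] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, pp. 237–267, 1976.

[5] I. Holyer, "The NP-completeness of edge-coloring," *SIAM Journal on Computing*, vol. 10, no. 4, pp. 718–720, 1981.

[6] D. J. DiTursi, G. A. Katsios, and P. Bogdanov, "Network clocks: Detecting the temporal scale of information diffusion," in *IEEE ICDM*, 2017. arXiv:1709.04015.

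[7] A. Magner, C. Kaminski, and P. Bogdanov, "Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments," arXiv:2109.10937, 2021.

[8] P. A. Dreyer and F. S. Roberts, "Irreversible k-threshold processes: Graph-theoretical threshold models of the spread of disease and of opinion," *Discrete Applied Mathematics*, vol. 157, pp. 1615–1627, 2009.

[9] A. S. Asratian and R. R. Kamalian, "Interval colorings of edges of a multigraph," *Applied Mathematics* (Yerevan State University), vol. 5, pp. 25–34, 1987. English version: arXiv:1401.8079.

[10] J.-G. Young, G. St-Onge, E. Laurence, C. Murphy, L. Hébert-Dufresne, and P. Desrosiers, "Phase transition in the recoverability of network history," arXiv:1803.09191, 2018.
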